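# Twisted proposals, untwisted weights: A $1/e$ law for gradient-based conditional SMC in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The twisted Particle-aGRAD algorithm of Corenflos and Finke (2024) is a conditional sequential Monte Carlo (CSMC) method for sampling $T$ latent states of dimension $D$. Its $N$ proposals look ahead to all future auxiliary variables, but its resampling weights do not. We determine the effect of this mismatch. For step sizes $D^{-1}\ll\delta\ll D^{-1/2}$, the weights collapse onto one particle, yet the sampler keeps moving. In correctly specified models with time-homogeneous dynamics, its acceptance rate at time $t$ converges to
$$p\sum_{k=0}^{t-1}\frac{(-p)^k}{k!},\qquad p=\frac N{N+1},$$
whatever the model parameters. We also find the limit for all larger vanishing step sizes. The optimal acceptance rate is below $1/e$ for every $N$ and tends to $1/e$ as $N\to\infty$. Calibrating to a rate above $pe^{-p}$, such as 75%, slows the sampler by a factor of order $\sqrt D$, and twisting the weights removes this loss. Finally, for $\delta\ll D^{-1/2}$, no choice of intermediate targets can push the limiting acceptance rate below $N/(N+1)^2$, and this bound is attained. The results are uniform in $T$ and do not require the target to factorise over time or over coordinates.

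## 1 Introduction

### 1.1 Feynman–Kac models

This work concerns Markov chain Monte Carlo (MCMC) updates for a smoothing distribution
$$\pi_T(x_{1:T})\propto\prod_{t=1}^T M_t(x_t|x_{t-1})\,G_t(x_t),\qquad M_t(x_t|x_{t-1})=\mathrm N(x_t;F_tx_{t-1}+b_t,C_t),$$
where $x_t\in\mathbb R^D$ and $F_1=0$. The log-potentials $\ell_t:=\log G_t$ are twice continuously differentiable and may depend on data $y$. In a state-space model, $G_t$ is the likelihood of the $t$th observation.

We write $B_t:=C_t^{-1}F_t$ and $p:=N/(N+1)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

### 1.2 Looking ahead and resampling

**CSMC methods.** The CSMC algorithm (Andrieu et al., 2010) runs a particle filter in which one lineage is fixed to the current state of the Markov chain, the *reference path*. With backward sampling (Whiteley, 2010), it is stable in $T$ for a fixed number of particles (Lee et al., 2020; Karjalainen et al., 2023). Corenflos (2026) improves its update rates further. The stability results assume strong mixing, which prevents the weights from degenerating. In high dimensions, weights typically collapse (Bengtsson et al., 2008), and standard CSMC stops moving (Finke and Thiery, 2023).

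**Local proposals.** Finke and Thiery (2023) therefore propose particles near the reference path. They derive limiting acceptance rates at step sizes of order $1/D$, for fixed $T$ and independent, identically distributed (IID) coordinates. Malory (2021) gives an optimal-scaling analysis of a related sampler without backward sampling, for targets that factorise over time; see also Yang et al. (2026).

**Twisted proposals.** Building on Titsias and Papaspiliopoulos (2018), Corenflos and Finke (2024) add gradient and prior information to local proposals. The best method in their experiments, *twisted Particle-aGRAD*, proposes each particle conditionally on all future pseudo observations. They calibrate it to a 75% acceptance rate and leave the optimal rate open.

The intermediate targets of that algorithm are still filters. Its weights thus divide out the look-ahead function which its proposals multiply in. In unconditional particle filters, filtering weights are known to work against smoothing proposals (e.g., Lawson et al., 2022). We ask: *how much of the twist survives resampling in the conditional algorithm?*

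### 1.3 Contributions

Table 1 summarises the answer.

- **A plateau.** Section 3 shows that weight collapse blocks a random set of time steps and leaves the others unaffected. The blocked set is governed by increasing runs of independent random variables, which gives the formula in the abstract.
- **Calibration.** Section 4 finds the optimal acceptance rate. It also shows that the order of the calibrated step size jumps when the target rate crosses $pe^{-p}$.
- **Other weights.** Section 5 gives a sharp lower bound for arbitrary intermediate targets. It also shows that the usual twisted potentials (Guarniero et al., 2017; Heng et al., 2020) remove the blocking.

**Table 1.** Limiting acceptance rates at large $t$ in the setting of Example 1.

| Step size | Twisted Particle-aGRAD | With twisted weights |
|---|---|---|
| $\delta\ll D^{-1}$ | $p$ | $p$ |
| $D^{-1}\ll\delta\ll D^{-1/2}$ | $pe^{-p}$ | $p$ |
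| $D^{-1/2}\ll\delta\ll1$ | $0$ | $0$ |

To our knowledge, neither the plateau nor the lower bound has been described before. The proofs are in the appendix.

## 2 Existing methodology

### 2.1 Algorithm

Let $\delta>0$ be the step size and put $h:=\delta/2$. Given auxiliary variables $u_{1:T}$, set $\psi_T:=1$ and
$$\psi_{t-1}(x):=\int M_t(x'|x)\,\mathrm N(u_t;x',hI)\,\psi_t(x')\,dx',\qquad M_t'(x'|x):=\frac{M_t(x'|x)\,\mathrm N(u_t;x',hI)\,\psi_t(x')}{\psi_{t-1}(x)}.$$
The $\psi_t$ are the look-ahead functions and the $M_t'$ are the twisted proposals. Define also
$$r_t(x):=\ell_t(x)+(u_t-x)^{\mathsf T}\nabla\ell_t(x)-\tfrac h2|\nabla\ell_t(x)|^2 .$$
The intermediate targets are specified by positive functions $\phi_t$, which may depend on $(u_{1:T},y)$, with $\phi_0=\phi_T=1$.

> **Algorithm 1 (CSMC with twisted proposals).** Given $x_{1:T}$:
>
> 1. Set $u_t:=x_t+h\nabla\ell_t(x_t)+\sqrt h\,\zeta_t$ for all $t$, with independent $\zeta_t\sim\mathrm N(0,I)$.
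> 2. For $t=1,\dots,T$, set $x_t^0:=x_t$ and $a_{t-1}^0:=0$. For $n=1,\dots,N$, draw $a_{t-1}^n=i$ with probability $W_{t-1}^i$ (if $t>1$) and $x_t^n\sim M_t'(\cdot|x_{t-1}^{a_{t-1}^n})$. Obtain $W_t^0,\dots,W_t^N$ by normalising
> $$w_t^n:=e^{r_t(x_t^n)}\,\phi_t(x_t^n)\big/\phi_{t-1}(x_{t-1}^{a_{t-1}^n}).\tag{1}$$
> 3. Draw $i\ne0$ with probability $W_T^i/(1-W_T^0)$. Set $l_T:=i$ with probability $1\wedge\frac{1-W_T^0}{1-W_T^i}$, and $l_T:=0$ otherwise.
> 4. For $t=T-1,\dots,1$, draw $l_t=n$ with probability proportional to
> $$e^{r_t(x_t^n)}\,M_{t+1}'(x_{t+1}^{l_{t+1}}|x_t^n)\big/\phi_{t-1}(x_{t-1}^{a_{t-1}^n}).\tag{2}$$
> 5. Return $\tilde x_t:=x_t^{l_t}$ for all $t$.

If $x_{1:T}\sim\pi_T$, its conditional density given $u_{1:T}$ is proportional to
$$\prod_{t=1}^T M_t'(x_t|x_{t-1})\,e^{r_t(x_t)}.\tag{3}$$
Steps 2–5 form a CSMC update with backward sampling for (3). Hence they leave (3) invariant for every choice of the $\phi_t$.

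### 2.2 Interpretation of the weights

Corenflos and Finke (2024, Section 4.4) use the weight function
$$\frac{M_t(x_t|x_{t-1})G_t(x_t)\,\mathrm N(u_t;x_t+h\nabla\ell_t(x_t),hI)}{M_t'(x_t|x_{t-1})}=e^{r_t(x_t)}\frac{\psi_{t-1}(x_{t-1})}{\psi_t(x_t)}.$$
Thus **twisted Particle-aGRAD is Algorithm 1 with $\phi_t=1/\psi_t$** for $1\le t<T$. Its resampling step favours the particles which predict the future worst. We use this choice in Sections 3 and 4.

### 2.3 High-dimensional regime

We fix $N$ and take a sequence of models with $D\to\infty$ and $\delta\to0$. The horizon $T\geq2$ may depend on $D$ in any way. All $O$ and $o$ statements are uniform in time, i.e., they hold along every sequence $t=t_D$.

The data may be fixed or random. Given $y$, we draw $x_{1:T}\sim\pi_T$ and run Algorithm 1. The *acceptance rate* at time $t<T$ is $\alpha_t:=\mathbb P(l_t\ne0)$.

Our assumptions involve a constant $L$ that does not depend on $D$ or $t$.

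- **A1** We have $\|F_t\|\le L$, $\|C_t^{-1}\|\le L$ and $\mathbb E\|\nabla^2\ell_t(x_t)\|_F^2\le LD$.
- **A2** For $t<T$, there are non-random $\sigma_t\in[1/L,L]$ with $D^{-1/2}|\nabla_{x_t}\log M_{t+1}(x_{t+1}|x_t)|=\sigma_t+o_P(1)$.
- **A3** We have $\ell_t(x)=\sum_d\ell_{t,d}(x_d)$ with $\ell_{t,d}\in C^3$. The variables $\ell_{t,d}'(x_{t,d})$, $\ell_{t,d}''(x_{t,d})$ and $\sup_{|v|\le1}|\ell_{t,d}'''(x_{t,d}+v)|$ have fourth moments at most $L$. There are non-random $\tau_t\in[1/L,L]$ with $D^{-1/2}\|\nabla^2\ell_t(x_t)\|_F=\tau_t+o_P(1)$.

The numbers $\sigma_t,\tau_t$ may depend on $D$, and the matrices $F_t,C_t$ may be dense. Assumption A3 is needed only for step sizes of order $D^{-1/2}$ or larger.

**Example 1 (correctly specified model).** Let the data be generated from the model, with $F_t=F$ and $C_t=C$ for $t\ge2$. Suppose that the matrix bounds in A1 hold. Marginally, $x_{1:T}$ follows the prior, so the gradient in A2 has law $\mathrm N(0,F^{\mathsf T}C^{-1}F)$. Hence A2 holds with the *constant* value $\sigma_t^2=\operatorname{tr}(F^{\mathsf T}C^{-1}F)/D$, provided that this stays away from zero.

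Both models in Corenflos and Finke (2024) satisfy A1–A3. In their linear-Gaussian model, $\ell_{t,d}'$ is standard normal and $\ell_{t,d}''=-1$. In their stochastic volatility model, with the parameters used there, $\ell'_{t,d}=(\varepsilon^2-1)/2$ and $\ell_{t,d}''(x_{t,d}+v)=-\varepsilon^2e^{-v}/2$ for a standard normal $\varepsilon$.

## 3 Limiting acceptance rates

### 3.1 The plateau

Let $Z_t^n$ be IID standard normal variables. Define
$$S_t:=\sigma_t\Big(\max_{1\le n\le N}Z_t^n-Z_t^0\Big),\qquad\Delta_0:=0,\qquad\Delta_t:=S_t\,\mathbb I\{S_t>\Delta_{t-1}\},\tag{4}$$
and put $\rho_t:=\mathbb P(\Delta_t=0)$.

Informally, the values $\log\phi_t(x_t^n)$ fluctuate like $\sqrt{hD}\,\sigma_tZ_t^n$. When $hD$ is large, all proposals therefore choose the same parent, and $\Delta_t$ is the rescaled lead of that parent over the reference particle. Its children must pay this lead back through the denominators of (1) and (2). Time $t+1$ can thus be updated only if $\Delta_t=0$.

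**Proposition 1 (plateau).** *Assume A1–A2.*

1. *If $\delta D\to0$, then $\alpha_t=p+o(1)$.*
2. *If $\delta D\to\infty$ and $\delta^2D\to0$, then $\alpha_t=p\,\rho_{t-1}+o(1)$.*

**Proposition 2 (derangement law).** *If $\sigma_t$ does not depend on $t$, then*
$$\rho_t=\sum_{k=0}^t\frac{(-p)^k}{k!}.$$
*For arbitrary $\sigma_t$, we have*
$$\frac1{T-1}\sum_{t=1}^{T-1}p\,\rho_{t-1}\le\frac T{T-1}\cdot\frac N{2N+1}.\tag{5}$$

In Example 1, the limit therefore depends only on $N$ and $t$. As $N\to\infty$, it becomes the probability that a random permutation of $t-1$ objects has no fixed point. With 32 particles, the limits for $t=1,2,\dots$ are
$$0.969,\quad0.030,\quad0.485,\quad0.338,\quad0.374,\quad0.367,\quad\dots\quad\to0.368.$$
At $t=2$, the limit is $N/(N+1)^2$, which *decreases* as particles are added.

### 3.2 Beyond the plateau

For IID standard normal $Z^0,\dots,Z^N$, write
$$A_N(s):=\mathbb E\bigg[\frac{\sum_{n=1}^Ne^{sZ^n}}{e^{sZ^0+s^2}+\sum_{n=1}^Ne^{sZ^n}}\bigg].$$
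This function is continuous, satisfies $A_N\le A_N(0)=p$, and vanishes at infinity (Appendix D).

**Proposition 3 (product formula).** *Assume A1–A3 and $\delta D\to\infty$. Then*
$$\alpha_t=\rho_{t-1}\,A_N(s_t)+o(1),\qquad s_t^2:=\frac{\delta^2}4\Big(\frac{\tau_t^2D}2+\|B_{t+1}\|_F^2\Big).$$

The factor $\rho_{t-1}$ is the cost of resampling. It does not depend on the step size.

**Remark 1 (individual data sets).** The assumptions survive conditioning on any event about $y$ whose probability stays away from zero. Hence $\mathbb P(l_t\ne0\,|\,y)$ has the same limits, in probability.

**Remark 2 (other implementations).** The proofs of Propositions 1 and 3 use three properties of the resampling scheme:

- it sees the particles only through their weights;
- it keeps (3) invariant;
- if one normalised weight tends to one, all proposals choose that particle with probability tending to one.

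Conditional killing resampling (Karppinen et al., 2023, Algorithm 5 and Theorem 8), which Corenflos and Finke use in their experiments, has these properties. Backward sampling, however, is essential. With ancestral tracing, Step 2 of Appendix B at time $T$ gives $\alpha_t\to0$ on the plateau for all $t<T$.

## 4 Calibration

### 4.1 Speed of the sampler

Let $x[0],x[1],\dots$ be the stationary Markov chain. Its root-mean-square displacement per coordinate after $k$ iterations is
$$J_t(k):=\big(D^{-1}\mathbb E|x_t[k]-x_t[0]|^2\big)^{1/2}.$$

**Proposition 4 (displacement).** *Assume A1. There is $K=K(L,N)$ such that, for all $\delta\le1/K$, all $D,T,k$, all $t<T$ and any choice of the $\phi_t$,*
$$\big|J_t(k)-\sqrt{k\delta\alpha_t}\big|\le Kk\big(\delta+\sqrt{\delta/D}\big).$$

Thus $\delta\alpha_t$ measures the speed of the sampler. If $\delta=O(1/D)$, at least order $D$ iterations are needed to reach any fixed displacement. If $\delta\asymp D^{-1/2}$ and $\alpha_t$ stays away from zero, order $\sqrt D$ iterations reach a sufficiently small fixed displacement.

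### 4.2 Optimal acceptance rate

On the scale $\delta\asymp D^{-1/2}$, Proposition 3 shows that the speed is asymptotically proportional to $s_tA_N(s_t)$. Let $s_N^\star$ be any maximiser of $sA_N(s)$. For constant $\sigma_t$ and $t\to\infty$, the corresponding acceptance rate is $\alpha_N^{\rm opt}:=e^{-p}A_N(s_N^\star)$.

**Proposition 5 (optimal rate).** *We have $\alpha_N^{\rm opt}<1/e$ for every $N$. As $N\to\infty$, we have $s_N^\star\sim\sqrt{2\log N}$ and $\alpha_N^{\rm opt}\to1/e$.*

### 4.3 A threshold in the target rate

Let $\bar\alpha(\delta)$ be the average of $\alpha_1,\dots,\alpha_{T-1}$. For a target rate $\alpha^\star\in(0,p)$, define the calibrated step size
$$\delta^\star:=\sup\{\delta\le\delta_0:\bar\alpha(\delta)\ge\alpha^\star\}.$$

**Proposition 6 (threshold).** *Assume A1–A3, let $\sigma_t$ be constant in $t$, and let $T\to\infty$. For every sufficiently small fixed $\delta_0>0$,*
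$$\delta^\star\asymp\begin{cases}D^{-1},&\text{if }\alpha^\star>pe^{-p},\\ D^{-1/2},&\text{if }\alpha^\star<pe^{-p}.\end{cases}$$

A 75% target therefore confines the algorithm to the step-size order of a random walk. This conclusion does not need constant $\sigma_t$. By (5) and Proposition 3, if $T\ge3$, no vanishing step sizes with $\delta D\to\infty$ can attain that target.

## 5 Other intermediate targets

We now allow arbitrary $\phi_t$. They need not be bounded or smooth, and they may depend on $D$ in any way.

**Proposition 7 (arbitrary weights).** *Assume A1.*

1. *If $\delta^2D\to0$, then $\alpha_t\ge N/(N+1)^2-o(1)$ for every choice of the $\phi_t$.*
2. *If $\delta^2D\to0$ and all $\phi_t\equiv1$, then $\alpha_t=p+o(1)$.*
3. *If A3 holds and $\delta^2D\to\infty$, then $\alpha_t=o(1)$ for every choice of the $\phi_t$.*

Part 1 limits the damage that a poor choice of weights can do under backward sampling. It is sharp, because twisted Particle-aGRAD attains it at $t=2$. Part 3 shows that no choice of weights extends the range of usable step sizes beyond order $D^{-1/2}$.

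Part 2 gives a remedy at no additional cost.

> **Algorithm 2 (twisted weights).** Run Algorithm 1 with $\phi_t\equiv1$, so that $w_t^n=e^{r_t(x_t^n)}$.

These are the usual potentials of a twisted Feynman–Kac model (Guarniero et al., 2017). For Algorithm 2, Parts 2 and 3 and the proof of Proposition 6 give $\delta^\star\asymp D^{-1/2}$ for *every* target $\alpha^\star\in(0,p)$.

## 6 Conclusion

### 6.1 Summary

In the setting of Example 1, resampling in twisted Particle-aGRAD leaves a fraction $e^{-p}$ of the time steps open to an update. With a suitable step size, the mismatch between proposals and weights costs only this constant factor. Under calibration to a high acceptance rate, it costs a factor of order $\sqrt D$. In high dimensions, one should either target a rate below $pe^{-p}$ or use Algorithm 2.

### 6.2 Limitations

The limits hold in stationarity, with $N$ fixed and $\delta\to0$. We give no convergence rates, so we make no quantitative claim about the experiment of Corenflos and Finke (2024), where $D=30$ and $N=31$. Proposition 4 controls displacement, not total-variation mixing. At the crossover $\delta\asymp1/D$, we bound the acceptance rate but do not identify its limit.

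### 6.3 Extensions

It would be useful to let $N$ grow with $D$, and to treat the forced backward moves of Corenflos (2026).

## References

Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 72:269–342.

Bengtsson, T., Bickel, P., and Li, B. (2008). Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. *IMS Collections*, 2:316–334.

Corenflos, A. (2026). Metropolized backward sampling for conditional sequential Monte Carlo. arXiv:2610.38753.

Corenflos, A. and Finke, A. (2024). Particle-MALA and Particle-mGRAD: Gradient-based MCMC methods for high-dimensional state-space models. arXiv:2401.14868.

Finke, A. and Thiery, A. H. (2023). Conditional sequential Monte Carlo in high dimensions. *Ann. Statist.*, 51:437–463.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083.

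Guarniero, P., Johansen, A. M., and Lee, A. (2017). The iterated auxiliary particle filter. *J. Amer. Statist. Assoc.*, 112:1636–1647.

Heng, J., Bishop, A. N., Deligiannidis, G., and Doucet, A. (2020). Controlled sequential Monte Carlo. *Ann. Statist.*, 48:2904–2929.

Karjalainen, J., Lee, A., Singh, S. S., and Vihola, M. (2023). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.

Karppinen, S., Singh, S. S., and Vihola, M. (2023). Conditional particle filters with bridge backward sampling. *J. Comput. Graph. Statist.*; arXiv:2205.13898.

Lawson, D., Raventós, A., Warrington, A., and Linderman, S. (2022). SIXO: Smoothing inference with twisted objectives. *NeurIPS 35*.

Lee, A., Singh, S. S., and Vihola, M. (2020). Coupled conditional backward sampling particle filter. *Ann. Statist.*, 48:3066–3089.

Malory, S. (2021). *Bayesian inference for stochastic processes*. PhD thesis, Lancaster University.

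Titsias, M. K. and Papaspiliopoulos, O. (2018). Auxiliary gradient-based sampling algorithms. *J. R. Stat. Soc. B*, 80:749–767.

von Neumann, J. (1951). Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12:36–38.

Whiteley, N. (2010). Discussion of "Particle Markov chain Monte Carlo methods". *J. R. Stat. Soc. B*, 72:306–307.

Yang, L., Chapman, L. A. C., and Sherlock, C. (2026). Scalable Bayesian inference for time-discretised Markov jump processes via exchangeable particle Gibbs. arXiv:2611.05232.

## A Preliminaries

Assumption A1 holds throughout, and $h$ is below a small constant depending on $L$ and $N$. We write $O_2$ and $o_2$ for bounds on $L^2$ norms, and "w.h.p." for "with probability tending to one". We write $f^n\simeq g^n$ if $f^n-g^n$ does not depend on the particle index $n$.

Let $\mathcal U:=\sigma(y,u_{1:T})$. Let $\mathcal H_t$ be generated by $\mathcal U$, the particles up to time $t$, and the ancestor indices $a_1,\dots,a_t$. Given $\mathcal U$, these variables depend on the reference path only through $x_{1:t}$.

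### A.1 Standardised particles

Let $\Pi$ be the prior precision matrix of $x_{1:T}$. It is block-tridiagonal with bounded blocks, and $\Pi_{t,t-1}=-B_t$. The law $\prod_tM_t'$ is Gaussian with precision $\Pi+h^{-1}I$. Denote its mean by $c_{1:T}$.

The function $\psi_t(x)$ is proportional to a Gaussian density in $F_{t+1}x+b_{t+1}$ with covariance at least $C_{t+1}$. Hence $\Omega_t:=-\nabla^2\log\psi_t$ is constant, positive semidefinite and bounded. Put
$$\eta_t^n:=\frac{x_t^n-c_t}{\sqrt h},\qquad V_t:=(I+hC_t^{-1}+h\Omega_t)^{-1},\qquad R_t:=hV_tB_t,$$
so that $\|V_t-I\|+\|R_t\|=O(h)$. Define innovations $\xi_t^n$ by
$$\eta_t^n=v_t^n+V_t^{1/2}\xi_t^n,\qquad v_t^n:=R_t\,\eta_{t-1}^{a_{t-1}^n}.\tag{6}$$
For $n\geq1$, this is the transition $M_t'$. Thus $\xi_t^1,\dots,\xi_t^N$ are IID standard Gaussian vectors, independent of $\sigma(\mathcal H_{t-1},x_{1:T})$.

**Lemma 1.** *For all $n$,*
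$$\eta_t^n=O_2(\sqrt D),\qquad\eta_t^n=\xi_t^n+O_2(h\sqrt D),\qquad\eta_t^0=-\zeta_t+O_2(\sqrt{hD}).$$

*Proof.* Let $g:=\nabla_{x_t}\log\pi_T$, and let $\chi$ be a smooth, compactly supported function with values in $[0,1]$. Integration by parts and Young's inequality give
$$\int\chi^2|g|^2\pi_T\le\int|\operatorname{tr}\nabla_{x_t}^2\log\pi_T|\,\pi_T+\frac12\int\chi^2|g|^2\pi_T+2\sup|\nabla\chi|^2.$$
Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ and using A1 shows that $g=O_2(\sqrt D)$.

The mean $c$ solves $c=u+h\nabla\log M_{1:T}(c)$, where $M_{1:T}$ is the prior density. Substituting the definition of $u$ gives
$$(I+h\Pi)\,\eta^0=-\zeta-\sqrt h\,\nabla\log\pi_T(x).$$
Taking the maximum over $t$ of the $L^2$ norms of the blocks yields $\eta_t^0=O_2(\sqrt D)$, and then the third claim. In particular, $\xi_t^0=O_2(\sqrt D)$. By (6),
$$\max_n|\eta_t^n|\le\|R_t\|\max_n|\eta_{t-1}^n|+\sum_n|\xi_t^n|.$$
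This proves the first claim, and (6) then gives the second. ∎

The following exact identity is what makes the gradient shift effective:
$$\nabla r_t(x_t)=\nabla^2\ell_t(x_t)\big(u_t-x_t-h\nabla\ell_t(x_t)\big)=\sqrt h\,\nabla^2\ell_t(x_t)\,\zeta_t.\tag{7}$$
By (3), given $\mathcal U$, the vector $\xi_{1:T}^0$ has density proportional to $\exp\{-\frac12\sum_j|\xi_j^0|^2+\sum_jr_j(x_j)\}$. The gradient of its logarithm with respect to $\xi_t^0$ is $-\xi_t^0+\beta_t$, where
$$\beta_t=hV_t^{1/2}\sum_{j\ge t}(R_j\cdots R_{t+1})^{\mathsf T}\nabla^2\ell_j(x_j)\zeta_j=h\nabla^2\ell_t(x_t)\zeta_t+O_2(h^2\sqrt D).\tag{8}$$
The terms of the sum decay geometrically, so this bound is uniform in $T$.

### A.2 The law of the reference particle

We define a $\mathcal U$-measurable matrix $H_t$ in two cases.

- *Case I:* $h^2D\to0$. Set $H_t:=0$.
- *Case II:* A3 holds. Let $H_t$ be diagonal, with entries $\ell_{t,d}''(u_{t,d})$ clipped to $[-h^{-1/4},h^{-1/4}]$.

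**Lemma 2.** *In Case II, $\|H_t-\nabla^2\ell_t(x_t)\|_F=o_2(\sqrt D)$. Moreover, $H_t\xi_t^0$ and $H_t\eta_t^0$ both equal $-\nabla^2\ell_t(x_t)\zeta_t+o_2(\sqrt D)$.*

*Proof.* Consider one coordinate, drop the indices, and let $\Gamma$ be the supremum in A3. Treating $|u-x|\le1$ and $|u-x|>1$ separately gives
$$|H-\ell''(x)|\le h^{1/4}\ell''(x)^2+(\Gamma+2h^{-1/4})\,|\sqrt h\,\zeta+h\ell'(x)|.$$
As $\zeta$ is independent of $(x,y)$, the right-hand side times $1+|\zeta|$ is $O_2(h^{1/4})$. Summing over coordinates proves the first claim and $(H_t-\nabla^2\ell_t(x_t))\zeta_t=o_2(\sqrt D)$. By Lemma 1, $H_t(\xi_t^0+\zeta_t)$ and $H_t(\eta_t^0+\zeta_t)$ are $O_2(h^{1/4}\sqrt D)$. ∎

For the rest of Appendix A, assume $h^2D=O(1)$. Set $\omega_t^0:=(I+hH_t)^{1/2}\xi_t^0$, and $\omega_t^n:=\xi_t^n$ for $n\ge1$.

**Lemma 3.** *In either case:*

1. *Given $\mathcal H_{t-1}$, the law of $(\omega_t^0,\dots,\omega_t^N)$ is within $o_P(1)$ in total variation of $\mathrm N(0,I)^{\otimes(N+1)}$.*
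2. *We have $r_t(x_t^n)\simeq-\frac h2(\eta_t^n)^{\mathsf T}H_t\eta_t^n+o_P(1)$.*

*Proof.* Let $\nu$ be Gaussian with covariance $\Sigma$, and let $\mu=e^f\nu$ be a probability measure with $f\in C^1$. Pinsker's inequality and the Gaussian log-Sobolev inequality (Gross, 1975) state that
$$2\|\mu-\nu\|_{\rm TV}^2\le\mathrm{KL}(\mu\|\nu)\le\tfrac12\|\Sigma\|\int|\nabla f|^2d\mu.\tag{9}$$

*Part 1.* Let $\mu$ be the law of $\xi_t^0$ given $\mathcal U$ and all other $\xi_j^0$, and let $\nu=\mathrm N(0,(I+hH_t)^{-1})$. Then $\nabla f(\xi_t^0)=\beta_t+hH_t\xi_t^0$. This is $o_2(1)$ by (8), together with A1 in Case I and Lemma 2 in Case II. Hence $\mathbb E\|\mu-\nu\|_{\rm TV}\to0$.

Averaging $\mu$ over $\xi_{t+1:T}^0$ gives the law of $\xi_t^0$ given $\mathcal H_{t-1}$, and it cannot increase this expectation. The other innovations are exactly Gaussian and independent.

*Part 2.* Condition on $\mathcal H_{t-1}$ and $x_{t+1:T}$, and let $\mu$ be the law of $\eta_t^0$. Take $\nu=\mathrm N(P^{-1}m,P^{-1})$, where
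$$P:=I+h\Pi_{tt}+hH_t,\qquad m:=h\big(B_t\eta_{t-1}^0+B_{t+1}^{\mathsf T}\eta_{t+1}^0\big).$$
By (3),
$$f(\eta)=r_t(c_t+\sqrt h\,\eta)+\tfrac h2\eta^{\mathsf T}H_t\eta+\text{const}.$$
As in Part 1, but now using (7), $\nabla f(\eta_t^0)=o_2(1)$. So (9) gives $\int|e^f-1|\,d\nu=o_P(1)$. For each $\epsilon>0$, the set $E:=\{|f|>\epsilon\}$ thus has mass $o_P(1)$ under both $\nu$ and $\mu$.

For $n\ge1$, the conditional law of $\eta_t^n$ is $\mu^n:=\mathrm N(v_t^n,V_t)$. Both $\mu^n$ and $\nu$ have means of size $O_P(h\sqrt D)$. Their precision matrices differ from $I$ by $o(1)$ in operator norm and by $O_P(h\sqrt D)$ in Frobenius norm. Hence $\mathrm{KL}(\mu^n\|\nu)=O_P(1)$. The entropy inequality
$$\mu^n(E)\log(1/\nu(E))\le\mathrm{KL}(\mu^n\|\nu)+\log2$$
gives $\mu^n(E)=o_P(1)$. Therefore $f(\eta_t^n)=o_P(1)$ for every $n$. ∎

Part 1 implies the following rules for any $\mathcal H_{t-1}$-measurable vector $v$ and matrix $Q$:
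$$v^{\mathsf T}\omega_t^n=O_P(|v|),\qquad(\omega_t^m)^{\mathsf T}Q\,\omega_t^n=\mathbb I\{m=n\}\operatorname{tr}Q+O_P(\|Q\|_F).\tag{10}$$

### A.3 Expansion of the weights

Let $e_t$ be a $\mathcal U$-measurable unit vector in the direction of $\nabla\log\psi_t(c_t)$. Define
$$\hat Z_t^n:=-e_t^{\mathsf T}\omega_t^n,\qquad Y_t^n:=-\tfrac h2\big[(\omega_t^n)^{\mathsf T}H_t\omega_t^n-\operatorname{tr}H_t\big],\qquad X_t^{m,n}:=h(\omega_{t+1}^m)^{\mathsf T}B_{t+1}\omega_t^n.$$

**Lemma 4.** *In either case,*
$$r_t(x_t^n)\simeq Y_t^n+\tfrac{h^2}2\|H_t\|_F^2\,\mathbb I\{n=0\}+o_P(1).\tag{11}$$
*For $t<T$ and each $m$,*
$$\log M_{t+1}'(x_{t+1}^m|x_t^n)\simeq X_t^{m,n}+h^2\|B_{t+1}\|_F^2\,\mathbb I\{n=a_t^m\}+o_P(1).\tag{12}$$
*Under A2, for $t<T$,*
$$-\log\psi_t(x_t^n)\simeq\sqrt{hD}\,\big(\sigma_t\hat Z_t^n+o_P(1)\big).\tag{13}$$

*Proof.* Write $\eta_t^n=v_t^n+\Lambda_t^n\omega_t^n$, where $\Lambda_t^0=V_t^{1/2}(I+hH_t)^{-1/2}$ and $\Lambda_t^n=V_t^{1/2}$ for $n\geq1$. We have
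$$\|\Lambda_t^n-I\|=o(1),\qquad\|\Lambda_t^n-I\|_F+|v_t^n|=O_P(h\sqrt D)=O_P(1).$$
By (10), it follows that $\eta_t^n=\omega_t^n+O_P(1)$.

*Proof of (11).* Insert this decomposition into Part 2 of Lemma 3. By (10), the terms containing $v_t^n$ are $O_P(h\|H_t\|)=o_P(1)$. Since $\|(\Lambda_t^n)^{\mathsf T}H_t\Lambda_t^n-H_t\|_F=o_P(\sqrt D)$, the remaining term equals
$$Y_t^n-\tfrac h2\operatorname{tr}[(\Lambda_t^n)^{\mathsf T}H_t\Lambda_t^n]+o_P(1).$$
The trace for $n=0$ minus the trace for $n\ge1$ is
$$-h\operatorname{tr}\big[V_t^{1/2}H_tV_t^{1/2}H_t(I+hH_t)^{-1}\big]=-h\|H_t\|_F^2(1+o(1)).$$

*Proof of (12).* Put $a=a_t^m$. By (6), the left-hand side equals, up to a term free of $n$,
$$h(\omega_{t+1}^m)^{\mathsf T}(\Lambda_{t+1}^m)^{\mathsf T}B_{t+1}\eta_t^n-\tfrac{h^2}2\big|V_{t+1}^{1/2}B_{t+1}(\eta_t^n-\eta_t^a)\big|^2.$$
The vector $(\Lambda_{t+1}^m)^{\mathsf T}B_{t+1}\eta_t^n-B_{t+1}\omega_t^n$ is $\mathcal H_t$-measurable and of size $o_P(\sqrt D)$. So the first term is $X_t^{m,n}+o_P(1)$. By (10), applied to each of the finitely many pairs of indices, the squared norm is $2\|B_{t+1}\|_F^2\,\mathbb I\{n\ne a\}+o_P(D)$.

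*Proof of (13).* As $\log\psi_t$ is quadratic,
$$-\log\psi_t(x_t^n)\simeq-\sqrt h\,|\nabla\log\psi_t(c_t)|\,e_t^{\mathsf T}\eta_t^n+\tfrac h2(\eta_t^n)^{\mathsf T}\Omega_t\eta_t^n.$$
The last term is $\frac h2\operatorname{tr}\Omega_t+O_P(h\sqrt D)$, and $h\sqrt D=o(\sqrt{hD})$. Also,
$$|e_t^{\mathsf T}v_t^n|\le\max_i|e_t^{\mathsf T}R_t\omega_{t-1}^i|+O_P(h)=O_P(h),$$
so $e_t^{\mathsf T}\eta_t^n=-\hat Z_t^n+o_P(1)$. Finally, differentiating the integral that defines $\psi_t$ gives
$$\nabla\log\psi_t(c_t)=B_{t+1}^{\mathsf T}(c_{t+1}-F_{t+1}c_t-b_{t+1}).$$
By Lemma 1, this differs from the gradient in A2 by $O_2(\sqrt{hD})$. ∎

**Lemma 5.** *Fix a time window of bounded length. Suppose that $\frac12h^2\|H_j\|_F^2$ and $h^2\|B_{j+1}\|_F^2$ converge in probability to constants for each $j$ in the window. Then all the $\hat Z_j^n$, $Y_j^n$ and $X_j^{m,n}$ in the window converge jointly to independent centred Gaussian variables. Their variances are $1$ and these two constants, respectively.*

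*Proof.* Apply Part 1 of Lemma 3 successively. Up to $o(1)$ in total variation, we may take the $\omega_j^n$ to be IID standard Gaussian and independent of $\mathcal U$. The listed variables are then uncorrelated given $\mathcal U$, and their conditional variances converge to the stated values.

A linear combination of them has the form $v^{\mathsf T}\omega+\omega^{\mathsf T}Q\omega-\operatorname{tr}Q$ with $Q$ symmetric, $\|Q\|=o(1)$ and $|v|+\|Q\|_F=O_P(1)$. Diagonalising $Q$ shows that its conditional characteristic function at $1$ is $\exp(-\frac12|v|^2-\|Q\|_F^2)+o_P(1)$. The exponent is minus half the conditional variance. ∎

## B Proof of Propositions 1–3

*Proof (of Propositions 1 and 3).* We use Case I for Proposition 1, reading $s_t$ as $0$, and Case II for Proposition 3.

If $\delta D\to0$, Lemma 4 shows that all ratios of the weights (2) tend to one. This proves Part 1 of Proposition 1. If $h^2D\to\infty$, Proposition 3 follows from Part 3 of Proposition 7, proved independently in Appendix C, because $A_N(s_t)\to0$. By passing to subsequences, it remains to treat $hD\to\infty$ with $h^2D=O(1)$.

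Fix a sequence $t=t_D<T$ and an integer $k\geq1$. Consider the window $[t-2k-2,\,t+k+1]\cap[1,T]$. Pass to a subsequence along which its shape relative to $t$ is constant, and along which the $\sigma_j$ and the variances in Lemma 5 converge.

**Step 1: the forward pass.** Put $\sigma_0\hat Z_0^i:=0$. By (1), (11) and (13), for $j<T$,
$$\frac{\log w_j^n}{\sqrt{hD}}\simeq\sigma_j\hat Z_j^n-\sigma_{j-1}\hat Z_{j-1}^{a_{j-1}^n}+o_P(1).$$
In the limit, the values for different $n$ are almost surely distinct, for each of the finitely many assignments of parents. Thus the largest normalised weight tends to one. For $j\geq t-2k-1$ in the window, w.h.p. all proposals choose the maximiser $i_j$ as their parent.

Put $\hat\Delta_j:=\sigma_j(\hat Z_j^{i_j}-\hat Z_j^0)$ and $\hat\Delta_0:=0$. Define $\hat S_j$ from the $\hat Z_j^n$ as in (4). The reference particle has parent $0$, and every proposal has parent $i_{j-1}$. Hence, w.h.p., for $j\ge t-2k$,
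$$\hat\Delta_j=\hat S_j\,\mathbb I\{\hat S_j>\hat\Delta_{j-1}\},\tag{14}$$
and $i_j=0$ if and only if $\hat\Delta_j=0$.

This recursion forgets its initial value. Indeed, suppose that it holds at $j-1$ and $j$, and that $\hat S_j<0<\hat S_{j-1}$. Then $\hat\Delta_{j-1}\ge0$, so $\hat\Delta_j=0$. In the limit, this event has probability $p(1-p)$, independently over disjoint pairs of times.

Let $\Delta^\circ$ solve (14), started from zero at time $\max\{t-2k-1,0\}$. It is non-negative and depends only on the $\hat Z$ in the window. Outside an event of probability at most $(1-p(1-p))^k+o(1)$, we have $\hat\Delta_j=\Delta_j^\circ$ for $j\ge t-1$. The same argument applies to (4), so
$$|\mathbb P(\Delta_{t-1}^\circ=0)-\rho_{t-1}|\le(1-p(1-p))^k+o(1).$$

**Step 2: the backward pass.** Work outside the exceptional event of Step 1. Call a time $j\in[t,t+k]$ with $j\le T$ *open* if $\Delta_{j-1}^\circ=0$, and *blocked* otherwise. By (11) and (12), the numerators in (2) have log-ratios $O_P(1)$, whatever the value of $l_{j+1}$.

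If $j$ is blocked, the denominator of each proposal exceeds that of the reference particle by the factor
$$\exp\{\sqrt{hD}\,(\Delta_{j-1}^\circ+o_P(1))\},$$
which tends to infinity. So $l_j=0$ w.h.p. This also holds for $j=T$, since then $W_T^0\to1$.

If $j$ is open, every particle has parent $0$, and the denominators cancel.

In both cases, *the parent of the selected particle is the reference particle*: $a_{j-1}^{l_j}=0$ w.h.p. Apply this at time $j+1$ and use (11) and (12). At an open time $j<\min\{T,t+k\}$, the index $l_j=n$ is then drawn with probability proportional to
$$\exp\big(Y_j^n+X_j^{l_{j+1},n}+s_j^2\,\mathbb I\{n=0\}+o_P(1)\big).\tag{15}$$

**Step 3: removing the distant future.** If $T\le t+k$, the backward pass starts inside the window. At an open final time, it depends asymptotically only on the $Y_T^n$.

Otherwise, note that $\hat S_j>0$ forces $j$ or $j+1$ to be blocked. So $[t,t+k]$ contains a blocked time, except with probability at most $(1-p)^k+o(1)$. We may restart the backward pass from index $0$ at the first such time.

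Draw all indices by inversion from independent uniform variables. The $o_P(1)$ terms then change no draw w.h.p. Outside the exceptional events, $l_t$ is therefore a function of $(\hat Z,Y,X)$ and these uniforms, and this function is almost surely continuous under the limit law of Lemma 5.

Under that law, condition on the $\hat Z$, on $(Y_j,X_j)_{j>t}$, and on the uniforms after time $t$. This determines $l_{t+1}$ and whether $t$ is open. The variables $Y_t^n+X_t^{l_{t+1},n}$ remain IID centred Gaussian with variance $\lim s_t^2$. By (15), an open time $t$ is updated with probability $\lim A_N(s_t)$. Consequently,
$$\limsup_{D\to\infty}|\alpha_t-\rho_{t-1}A_N(s_t)|\le2(1-p(1-p))^k+2(1-p)^k.$$
Since $k$ is arbitrary, the result follows. ∎

*Proof (of Proposition 2).* The $S_t$ are independent and continuous, with $\mathbb P(S_t>0)=p$. For constant $\sigma_t$ they are IID. Started from zero, the chain (4) then avoids zero for the next $k$ steps with probability
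$$\mathbb P(0<S_1<\dots<S_k)=p^k/k!.$$
This is the classical monotone-run calculation of von Neumann (1951). Decomposing according to the last zero up to time $t$ gives $\sum_{k=0}^t\rho_{t-k}\,p^k/k!=1$. Hence $\sum_t\rho_tz^t=e^{-pz}/(1-z)$, which is the first claim.

For arbitrary $\sigma_t$, the conditions $\Delta_{t-1}=0$ and $S_t>0$ imply $\Delta_t\ne0$. So $\rho_t+p\rho_{t-1}\le1$. Summing over $1\le t<T$ gives $(1+p)\sum_{t=1}^{T-1}\rho_{t-1}\le T$, which is (5). ∎

## C Proof of Proposition 7

*Proof (of Parts 1 and 2).* We are in Case I. By (11) and (12), the numerators in (2) have ratios $1+o_P(1)$. This proves Part 2, and also Part 1 for $t=1$.

Now let $t+1<T$, and let $q$ be the number of proposals at time $t+1$ whose parent is $0$. They share their denominator with the reference particle. So the conditional probability of $l_{t+1}\ne0$ is at least
$$\frac q{q+1}-o_P(1)\ge\frac q{N+1}-o_P(1).$$
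As $\mathbb Eq=N\,\mathbb EW_t^0$, it suffices to prove that
$$\mathbb EW_t^0\ge\frac1{N+1}-o(1).\tag{16}$$

Let $\Theta_t(x_t)$ be the conditional expectation of $\exp\sum_{j\ge t}r_j(x_j)$ given $x_t$ under $\prod_jM_j'$. Let $\lambda^n\propto1/\phi_{t-1}(x_{t-1}^{a_{t-1}^n})$ be normalised to sum to one.

Following Andrieu et al. (2010), relabel the particles so that the reference path occupies independent uniform positions $k_1,\dots,k_t$. Given $\mathcal U$, consider the joint density of $k_t$, the particles up to time $t$, and their parents. By (3), it is proportional to the density of an unconditional particle filter times
$$\Theta_t(x_t^{k_t})\prod_{j<t}\frac{e^{r_j(x_j^{k_j})}}{W_j^{k_j}},\qquad k_j=a_j^{k_{j+1}}.$$
The weights (1) telescope along this lineage. Given the particles and their parents, $k_t=n$ thus has probability proportional to $\lambda^n\Theta_t(x_t^n)$. Therefore
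$$\mathbb EW_t^0=\mathbb E\bigg[\frac{\sum_n\lambda^n\Theta_t(x_t^n)W_t^n}{\sum_n\lambda^n\Theta_t(x_t^n)}\bigg].$$
Here we have returned to the original labels, since the right-hand side does not depend on the labelling.

The divergence of $\mathrm N(v_t^n,V_t)$ from $\mathrm N(0,I)$ is $O_P(h^2D)=o_P(1)$. Together with Part 1 of Lemma 3, this shows that, given $\mathcal H_{t-1}$, the particles are within $o_P(1)$ in total variation of IID draws $\bar x^0,\dots,\bar x^N$ from $\mathrm N(c_t,hI)$.

Moreover, $\Theta_t$ is proportional to the density of the conditional law of $x_t$ with respect to $M_t'(\cdot|x_{t-1})$. By the same lemma, that density tends to one in $L^1$. Hence $\Theta_t(x_t^n)/\Theta_t(x_t^0)=1+o_P(1)$. Using also (11), we obtain
$$\mathbb EW_t^0=\mathbb E\sum_n\lambda^n\gamma^n+o(1),\qquad\gamma^n:=\mathbb E\bigg[\frac{\lambda^n\phi_t(\bar x^n)}{\sum_m\lambda^m\phi_t(\bar x^m)}\,\bigg|\,\mathcal H_{t-1}\bigg].$$
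Exchanging $\bar x^n$ and $\bar x^m$ shows that $\lambda^n\ge\lambda^m$ implies $\gamma^n\ge\gamma^m$. Both vectors sum to one. Chebyshev's sum inequality gives $\sum_n\lambda^n\gamma^n\ge1/(N+1)$, which proves (16). ∎

*Proof (of Part 3).* We are in Case II, and we use only Lemmas 1 and 2 and (8). We construct a statistic that separates the reference particle from the proposals. Put
$$z(x):=V_t^{-1/2}(x-c_t)/\sqrt h,\qquad\Xi(x):=z(x)^{\mathsf T}H_t\,z(x)-\operatorname{tr}H_t,\qquad\kappa:=\tau_t^2hD.$$
By (6), $z(x_t^n)=\xi_t^n+\bar v^n$, where $\bar v^n:=V_t^{-1/2}v_t^n=O_2(h\sqrt D)$ is $\mathcal H_{t-1}$-measurable. For $n\ge1$, the innovation is exactly Gaussian. Since $h\sqrt D\to\infty$,
$$\Xi(x_t^n)=O_P\big(\|H_t\|_F+|H_t\bar v^n|+\|H_t\||\bar v^n|^2\big)=o_P(\kappa).\tag{17}$$

For the reference particle, write $z$, $\bar v$ and $\Xi$ without arguments. Let $f$ be smooth with values in $[0,1]$, equal to $0$ below $-2\kappa/3$ and to $1$ above $-\kappa/3$, with $|f'|=O(1/\kappa)$.

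Given $\mathcal U$ and the other $\xi_j^0$, the vector $\bar v$ is fixed, and the log-density of $\xi_t^0$ has gradient $-(z-\bar v)+\beta_t$. Integrate by parts against the vector field $f(\Xi)H_t(z+\bar v)$; all terms are integrable. This gives
$$\mathbb E[f(\Xi)\,\Xi]=\mathbb E\big[2f'(\Xi)(H_tz)^{\mathsf T}H_t(z+\bar v)\big]+\mathbb E\big[f(\Xi)\{\bar v^{\mathsf T}H_t\bar v+\beta_t^{\mathsf T}H_t(z+\bar v)\}\big].$$

By Lemma 2, $H_tz$ and $H_t(z+\bar v)$ both equal $-\nabla^2\ell_t(x_t)\zeta_t+o_2(\sqrt D)$. The first expectation on the right is thus $O(D/\kappa)=o(\kappa)$.

By A3, $D^{-1}|\nabla^2\ell_t(x_t)\zeta_t|^2-\tau_t^2$ tends to zero in probability and is bounded in $L^2$, so it tends to zero in $L^1$. With (8) and $\mathbb E|\bar v^{\mathsf T}H_t\bar v|=O(h^{7/4}D)$, the expression in braces equals $-\kappa$ up to an $L^1$ error $o(\kappa)$. Hence
$$\tfrac\kappa3\,\mathbb Ef(\Xi)\le\mathbb E[f(\Xi)(\Xi+\kappa)]=o(\kappa),$$
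and so $\mathbb P(\Xi(x_t)>-\kappa/3)\to0$.

By invariance of (3), $\Xi(\tilde x_t)$ has the same law as $\Xi(x_t)$. With (17), we conclude that
$$\alpha_t\le\mathbb P\big(\Xi(\tilde x_t)>-\kappa/3\big)+\sum_{n\ge1}\mathbb P\big(\Xi(x_t^n)\le-\kappa/3\big)\to0.\qquad∎$$

## D Proof of Propositions 4–6

*Proof (of Proposition 4).* By Lemma 1, whose constants depend only on $L$ and $N$,
$$\tilde x_t-x_t=\sqrt h\sum_{n\ge1}\mathbb I\{l_t=n\}(\xi_t^n+\zeta_t)+O_2(h\sqrt D).$$
Given $(x_{1:T},y)$, each $\xi_t^n+\zeta_t$ has law $\mathrm N(0,2I)$. Its length is thus $\sqrt{2D}+O_2(1)$. Testing against unit vectors also gives
$$\big|\mathbb E[\mathbb I\{l_t=n\}(\xi_t^n+\zeta_t)\,|\,x_{1:T},y]\big|\le\sqrt2.$$
Put $\epsilon:=\sqrt h+h\sqrt D$. Each increment of $x_t[\cdot]$ then has $L^2$ norm $\sqrt{\delta D\alpha_t}+O(\epsilon)$, and its conditional mean is $O_2(\epsilon)$.

The $k$ centred increments are orthogonal, so their sum has $L^2$ norm $\sqrt{k\delta D\alpha_t}+O(\sqrt k\,\epsilon)$. The conditional means contribute $O(k\epsilon)$. Dividing by $\sqrt D$ proves the claim. ∎

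*Proof (of Proposition 5).* Put $U^n:=e^{sZ^n-s^2/2}$, so that $\mathbb EU^n=1$. A Gaussian change of mean, symmetry and the Cauchy–Schwarz inequality give
$$1-A_N(s)=\mathbb E\frac{(U^0)^2}{\sum_{n=0}^NU^n}=\frac1{N+1}\mathbb E\frac{\sum_n(U^n)^2}{\sum_nU^n}\ge\frac1{N+1}.$$
Hence $A_N\le p$ and $\alpha_N^{\rm opt}\le pe^{-p}<1/e$.

For $\theta\in(0,1)$, the bound $a/(a+b)\le(a/b)^\theta$ and Jensen's inequality give
$$A_N(s)\le N^\theta e^{-\theta(1-\theta)s^2/2}.$$
In particular, $sA_N(s)\to0$ as $s\to\infty$, so a maximiser exists.

Let $m:=\sqrt{2\log N}$ and fix $\epsilon\in(0,1)$. For small $\theta$, the last bound is at most $e^{-cs^2}$ for all $s\ge(1+\epsilon)m$, where $c>0$ depends only on $\epsilon$. At $s=(1-\epsilon)m$, we have $\max_{n\ge1}Z^n-Z^0-s\to\infty$ in probability, so $A_N(s)\to1$. For large $N$, therefore,
$$(1-\epsilon-o(1))\,m\le s_N^\star A_N(s_N^\star)\le s_N^\star\le(1+\epsilon)\,m.$$
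As $\epsilon$ is arbitrary, $s_N^\star\sim m$ and $A_N(s_N^\star)\to1$. ∎

*Proof (of Proposition 6).* By Proposition 2, the time average of $\rho_{t-1}$ tends to $e^{-p}$. We claim that the following statements hold for some large $K$ and all $D\ge K^4$.

- If $\alpha^\star>pe^{-p}$, then $\bar\alpha>\alpha^\star$ at $\delta=1/(KD)$, and $\bar\alpha<\alpha^\star$ on $[K/D,\,1/K]$.
- If $\alpha^\star<pe^{-p}$, then $\bar\alpha>\alpha^\star$ at $\delta=1/(K\sqrt D)$, and $\bar\alpha<\alpha^\star$ on $[K/\sqrt D,\,1/K]$.

Otherwise, one of these four inequalities would fail along a sequence with $K\to\infty$ and $D\geq K^4$. Along such a sequence, Propositions 1 and 3 give, respectively,
$$\bar\alpha\to p,\qquad\limsup\bar\alpha\le pe^{-p},\qquad\bar\alpha\to pe^{-p},\qquad\bar\alpha\to0.$$
Each is a contradiction. The proposition follows for any $\delta_0\le1/K$. ∎
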